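# INTERPOLATION AND APPROXIMATION BY PSEUDOMONOTONE OPERATORS ARE NP-HARD IN EVERY FIXED DIMENSION $d\ge 18$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many prescribed values extend to a monotone, or to a quasimonotone, operator on $\mathbb R^d$ as soon as they satisfy the defining condition two at a time. We prove that, for the intermediate class of pseudomonotone operators, deciding whether an extension exists is NP-hard in every fixed dimension $d\ge18$. This holds whether the extension may be discontinuous or must be smooth, Lipschitz continuous and strictly pseudomonotone. In the same dimensions, no test on subsets of bounded size characterizes extendability. It is also NP-hard there to decide whether a Lipschitz quasimonotone operator that has Minty solutions on every compact convex set is a limit of pseudomonotone operators. The main tool is an extension theorem that glues gradients of convex functions ranked by a locally transitive tournament. As an application, it is NP-hard to decide whether finitely many observations on 19 goods come from an excess demand function satisfying the weak axiom of revealed preference.

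**Keywords.** Interpolation; Minty variational inequality; NP-hardness; Pseudomonotone operator; Quasimonotone operator; Revealed preference.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A,F:H\to H$. Write $VI(C,A)$ for the solution set of the problem

$$\text{Find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0,\ \forall y\in C, \tag{1.1}$$

and $S_D$ for the solution set of the Minty problem

$$\text{Find } x^*\in C \text{ such that } \langle A(y),y-x^*\rangle\ge0,\ \forall y\in C. \tag{1.2}$$

The bilevel problem is the variational inequality for $F$ over $VI(C,A)$. Strongly convergent methods for it were given in [2, 3] for pseudomonotone $A$. Ogbuisi and Shehu [1] allowed $A$ to be quasimonotone. They assumed that $A$ is Lipschitz and sequentially weakly continuous, that $F$ is Lipschitz and strongly monotone, and that the bilevel solution lies in $S_D$.

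How much is gained by this step? The one test operator in [1] that is not pseudomonotone on its feasible set is a nonnegative function on the real line, and adding any positive constant makes it pseudomonotone. This raises the question of which quasimonotone operators are limits of pseudomonotone ones.

There is a natural candidate for the answer. Pseudomonotone operators on convex sets are properly quasimonotone in the sense of Daniilidis and Hadjisavvas [4], and this property passes to pointwise limits. It is equivalent to the solvability of (1.2) on every compact convex subset [5].

Pointwise approximation concerns finitely many points at a time. It therefore leads to the *interpolation problem*:

$$\text{Given finitely many } (x_s,a_s)\in\mathbb R^d\times\mathbb R^d, \text{ is there a pseudomonotone } A \text{ on } \mathbb R^d \text{ with } A(x_s)=a_s\ \forall s? \tag{1.3}$$

For the neighboring classes the answer is simple.

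- Monotone data extend to a monotone operator, by the Debrunner–Flor theorem [6].
- Quasimonotone data extend by zero.
- Data that are positive multiples of subgradients of a convex function are recognized by Afriat's cycle test [7]. See [8] for recent work on cyclically quasimonotone operators.

For (1.3), a sufficient condition is that the data become monotone after the $a_s$ are multiplied by positive numbers. This is John's condition [9], and it is a linear feasibility problem. Pseudomonotonicity is also a form of the weak axiom of revealed preference [10]. In that setting Aguiar, Hjertstrand and Serrano [11] observed that pairwise consistent data may admit no consistent value at one further point.

Interpolation conditions also underlie the exact worst-case analysis of algorithms [12, 13], and Rubbens and Hendrickx [14] proposed to find them by repeatedly testing extension to further points. To our knowledge, neither a criterion for (1.3) nor its complexity was known. The hardness of recognizing pseudoconvex polynomials [15] is a different matter, since there the function is given everywhere and the dimension grows.

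In this paper, we prove the following for each fixed $d\ge18$.

1. Problem (1.3) is NP-hard for rational data. It remains so if $A$ must be $C^\infty$, Lipschitz and strictly pseudomonotone (Theorem 3.2).
2. For every $q$, some data have no pseudomonotone interpolant on their convex hull, although any $q$ of the pairs have one and the whole data set extends to any $q$ further points (Theorem 3.3). No complexity assumption is involved.
3. It is NP-hard to decide whether an explicit Lipschitz, properly quasimonotone operator is a pointwise, or a uniform, limit of pseudomonotone operators. Some operators satisfying all the hypotheses of [1] are not such limits (Theorem 3.4 and Remark 3.3).

The main difficulty is to construct pseudomonotone operators when no rescaling of the data is monotone. Theorem 3.1 does this in every dimension. We have not optimized the number 18, we do not prescribe the Lipschitz constant of the interpolant, and we do not claim that (1.3) belongs to NP.

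## 2. Preliminaries

**Definition 2.1.** Let $X\subset\mathbb R^d$. An operator $A:X\to\mathbb R^d$ is called:

(a) *strictly pseudomonotone* if $\langle A(x),y-x\rangle\ge0\Rightarrow\langle A(y),y-x\rangle>0$ whenever $x\ne y$;

(b) *pseudomonotone* if $\langle A(x),y-x\rangle\ge0\Rightarrow\langle A(y),y-x\rangle\ge0$;

(c) *quasimonotone* if $\langle A(x),y-x\rangle>0\Rightarrow\langle A(y),y-x\rangle\ge0$;

(d) *properly quasimonotone* if, for all $x_1,\dots,x_m\in X$ and $y\in\operatorname{conv}\{x_1,\dots,x_m\}$, some $s$ satisfies $\langle A(x_s),y-x_s\rangle\le0$;

(e) *$q$-cyclically quasimonotone* if there are no points $x_1,\dots,x_m,x_{m+1}=x_1$ of $X$, with $m\le q$, such that $\langle A(x_s),x_{s+1}-x_s\rangle>0$ for $s=1,\dots,m$.

Properties (a) and (b) are preserved when $A$ is multiplied by a positive function. By contraposition, (b) is equivalent to

$$\langle A(x),y-x\rangle>0\ \Rightarrow\ \langle A(y),y-x\rangle>0. \tag{2.1}$$

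An *interpolant* of the data $(x_s,a_s)$ is an operator with $A(x_s)=a_s$ for all $s$.

The next two lemmas are known (see [10, 16] and [4]). We include the short proofs.

**Lemma 2.1.** *Let $A:\mathbb R^d\to\mathbb R^d$ be $C^1$, and suppose that*

$$\xi\ne0,\ \langle A(u),\xi\rangle=0\ \Rightarrow\ \langle DA(u)\xi,\xi\rangle>0 \tag{2.2}$$

*at every point $u$. Then $A$ is strictly pseudomonotone.*

*Proof.* For $x\ne y$, the function $\phi(t)=\langle A(x+t(y-x)),y-x\rangle$ has positive derivative at each of its zeros. If $\phi(0)\ge0$, then $\phi>0$ just to the right of $0$. A first positive zero would have $\phi'\le0$, so $\phi(1)>0$. □

**Lemma 2.2.** *A $(d+1)$-cyclically quasimonotone operator $A$ on $\mathbb R^d$ is quasimonotone and properly quasimonotone. Moreover, $S_D\ne\emptyset$ for every nonempty compact convex $C$.*

*Proof.* Quasimonotonicity is the case $m=2$ of (e). Suppose that (d) fails. By Carathéodory's theorem it fails with $m\le d+1$. Then every $s$ has some $s'$ with $\langle A(x_s),x_{s'}-x_s\rangle>0$, which produces a forbidden cycle.

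Thus the compact sets $K(x)=\{y\in C:\langle A(x),y-x\rangle\le0\}$, $x\in C$, satisfy $\operatorname{conv}\{x_1,\dots,x_m\}\subset\bigcup_sK(x_s)$. By Fan's lemma [17], such a family has nonempty intersection. This intersection is $S_D$. □

A *tournament* on a finite set is an irreflexive relation $\prec$ such that exactly one of $j\prec k$ and $k\prec j$ holds whenever $j\ne k$. It need not be transitive.

**Definition 2.2.** A *selection graph* is a finite simple graph $G$, of maximum degree at most $3$ and girth at least $5$, with the following structure. At each vertex $v$, the incident edges are partitioned into $m_v\in\{2,3\}$ nonempty classes, called the *options* at $v$. Options at different vertices are regarded as different objects. We write $O_v$ for the set of options at $v$, and $O[v]$ for the set of options at $v$ and at its neighbors. We require $|O[v]|\le9$.

The graph is *solvable* if one can choose an option at each vertex so that no edge belongs to two chosen options.

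The following encoding by edge orientations is of a standard kind; compare [19].

**Lemma 2.3.** *For each fixed $q\ge2$, it is NP-hard to decide whether a selection graph of girth greater than $q$ is solvable. Unsolvable selection graphs of girth greater than $q$ exist.*

*Proof.* Tovey [18] proved that satisfiability is NP-complete for formulas with two or three distinct variables per clause and at most three occurrences of each variable. After eliminating pure literals, we may assume that every variable occurs with both signs.

Take the variable–clause incidence graph, and replace each edge by a path with $q$ edges. At a variable, the two options consist of the positive and of the negative occurrences. At every other vertex, each edge forms its own option. The girth is at least $4q$. We have $|O[v]|\le9$ at clauses, $|O[v]|\le8$ at variables and $|O[v]|\le7$ elsewhere.

The $q-1$ inner vertices of a path can choose edges without conflict exactly when at most one endpoint takes its own end edge. Read the option chosen at a variable as its set of false occurrences. Then the graph is solvable exactly when some assignment lets every clause choose a true literal. Unsatisfiable formulas give unsolvable graphs. □

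## 3. Main Results

In this section, we first prove the extension theorem. We then turn selection graphs into data and derive the results stated in the introduction.

Afriat [7] combines affine functions with rapidly increasing weights along a linear order. In the next theorem the order need only be linear at each point, and the weights vary with the point.

**Theorem 3.1.** *Let $P\subset\mathbb R^d$ be nonempty, compact and convex. Let $g_1,\dots,g_n\in C^\infty(\mathbb R^d)$ have positive definite Hessians, and let $\prec$ be a tournament on $\{1,\dots,n\}$. Assume that:*

(C1) *for every $u\in P$, the relation $\prec$ is transitive on $I(u)=\{k:g_k(u)\ge0\}$;*

(C2) *$X_1,\dots,X_n\subset P$ are compact, and on $X_k$ we have $g_k>0$ and $g_l<0$ for all $l\succ k$.*

*Then there is a $C^\infty$, Lipschitz, strictly pseudomonotone $A:\mathbb R^d\to\mathbb R^d$ such that $A=\nabla g_k$ on $X_k$ for every $k$.*

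*Proof.* **Step 1: two auxiliary functions.** Every $u$ has an open neighborhood $V_u$ on which $I(\cdot)\subset I(u)$. Hence, for small $\rho>0$, condition (C1) holds on
$$\Omega=\{u:\operatorname{dist}(u,P)\le4\rho\}.$$

Let $\delta$ be the convolution of $\operatorname{dist}(\cdot,P)$ with a smooth probability density supported in the ball of radius $\rho$. Then $\delta$ is smooth and convex, has bounded Hessian, and differs from $\operatorname{dist}(\cdot,P)$ by at most $\rho$. Put

$$g_0(u)=1+\|u\|^2,\qquad g_\infty(u)=\delta(u)-2\rho+\sigma\|u\|^2.$$

For small $\sigma>0$, we have $g_\infty<0$ on $P$ and $g_\infty>0$ on $\partial\Omega$. Adjoin the index $0$ below all others and the index $\infty$ above all others, with $X_0=\emptyset$ and $X_\infty=\partial\Omega$. The enlarged family satisfies (C1) and (C2) with $\Omega$ in place of $P$. From now on, $I(u)$ and $V_u$ refer to this family.

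**Step 2: smooth ranks.** Cover $\Omega$ by finitely many sets $V_{u_\nu}$ with $u_\nu\in\Omega$. Take smooth $\chi_\nu\ge0$, supported in $V_{u_\nu}$, with $\sum_\nu\chi_\nu=1$ on $\Omega$. Define

$$\kappa_k(u)=\sum_\nu\chi_\nu(u)\,\big|\{j\in I(u_\nu):j\prec k\}\big|.$$

If $\chi_\nu(u)>0$, then $I(u)$ lies in the linearly ordered set $I(u_\nu)$. Therefore

$$u\in\Omega,\quad j,k\in I(u),\quad j\prec k\quad\Rightarrow\quad\kappa_k(u)\ge\kappa_j(u)+1. \tag{3.1}$$

**Step 3: the weighted operator.** Let $\psi(t)=\exp(-t^{-1/2})$ for $t>0$, and $\psi(t)=0$ for $t\le0$. For $N\ge2$, set

$$Z=\sum_ke^{N\kappa_k}\psi(g_k),\qquad \omega_k=\frac{e^{N\kappa_k}\psi(g_k)}{Z},\qquad A_N=\sum_k\omega_k\nabla g_k.$$

These functions are smooth, since $g_0\ge1$ gives $Z>0$. We claim that $A_N$ satisfies (2.2) on $\Omega$ for large $N$.

Choose $c,K>0$ such that, on $\Omega$ and for all $k,l$,
$$\nabla^2g_k\succeq c\,\mathrm{Id},\qquad \|\nabla g_k\|\le K,\qquad \|\nabla\kappa_k-\nabla\kappa_l\|\le K.$$
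Let $u\in\Omega$, and let $\xi$ be a unit vector with $\langle A_N(u),\xi\rangle=0$. Write $\alpha_k=\langle\nabla g_k(u),\xi\rangle$ and $\beta_k=\langle\nabla\kappa_k(u),\xi\rangle$. Then

$$\sum_k\omega_k\alpha_k=0. \tag{3.2}$$

Let $J=\{k:g_k(u)>0\}$. For $k\notin J$, both $\omega_k$ and its gradient vanish at $u$. For $k\in J$,

$$\langle\nabla\omega_k,\xi\rangle=\omega_k\Big(N\beta_k+\tfrac12g_k^{-3/2}\alpha_k-\langle\nabla\log Z,\xi\rangle\Big).$$

Let $j$ be the $\prec$-largest index with $g_j(u)\ge4/N^2$. It exists by (C1), because $g_0(u)\ge1$. By (3.2), we may drop the term with $\log Z$ and replace $\beta_k$ by $\beta_k-\beta_j$ when we differentiate $A_N$. This gives

$$\langle DA_N(u)\xi,\xi\rangle\ge c+\sum_{k\in J}\omega_k\Big(\tfrac12g_k^{-3/2}\alpha_k^2+N\alpha_k(\beta_k-\beta_j)\Big). \tag{3.3}$$

The term $k=j$ is nonnegative. If $k\succ j$, then $g_k(u)<4/N^2$, so the bracket in (3.3) is at least

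$$\frac{N^3}{16}\alpha_k^2-NK|\alpha_k|\ge-\frac{4K^2}{N}.$$

If $k\prec j$, the bracket is at least $-NK^2$. In this case (3.1) gives

$$\omega_k\le\frac{\omega_k}{\omega_j}\le\frac{e^{-N}}{\psi(4/N^2)}=e^{-N/2}.$$

Consequently,

$$\langle DA_N(u)\xi,\xi\rangle\ge c-\frac{4K^2}{N}-(n+2)NK^2e^{-N/2},$$

which proves the claim.

**Step 4: exact values.** The open sets
$$U_k=\{u:g_k(u)>0\text{ and }g_l(u)<0\text{ for all }l\succ k\}$$
are pairwise disjoint, since $\prec$ is a tournament. Choose smooth functions $\zeta_k$, compactly supported in $U_k$ and equal to $1$ near $X_k$. Define

$$A=A_N+\sum_k\zeta_k(\nabla g_k-A_N)\ \text{ on }\Omega,\qquad A=\nabla g_\infty\ \text{ outside }\Omega.$$

Then $A=\nabla g_k$ on $X_k$, and $A=\nabla g_\infty$ near $\partial\Omega$. So $A$ is smooth and has bounded derivative.

Fix $k$, and consider the compact set $\Omega\cap\operatorname{supp}\zeta_k$, on which $\psi(g_k)$ is bounded away from zero. For $l\ne k$, put

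$$\lambda_l=\omega_l/\omega_k=e^{N(\kappa_l-\kappa_k)}\psi(g_l)/\psi(g_k).$$

Where $g_l\le0$, both $\lambda_l$ and $\nabla\lambda_l$ vanish. Where $g_l>0$, we have $l\prec k$, so both are uniformly $O(Ne^{-N})$ by (3.1). Hence

$$A_N-\nabla g_k=\frac{\sum_{l\ne k}\lambda_l(\nabla g_l-\nabla g_k)}{1+\sum_{l\ne k}\lambda_l}$$

tends to zero uniformly on this set, together with its first derivatives. Thus $DA\to\nabla^2g_k$ there, and $DA$ is positive definite there for large $N$.

Near every other point of $\Omega$ we have $A=A_N$. Outside $\Omega$ we have $DA=\nabla^2g_\infty$. So (2.2) holds everywhere for large $N$, and Lemma 2.1 completes the proof. □

We now fix $d\ge18$ and describe the reduction.

**Algorithm 3.1.** **Initialization:** Take a selection graph $G$, and number its options $1,\dots,n$. On each $O_v$ fix a cyclic permutation $i\mapsto i^+$ of order $m_v$. For each edge $vw$, let $i\in O_v$ and $j\in O_w$ be the options containing it, and draw the two *arcs*

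$$i\to j^+,\qquad j\to i^+.$$

We say that these arcs *run along* $vw$. A *transversal* at $v$ is a set $T$ of $m_v$ neighbors such that the edges $vw$, $w\in T$, lie in different options at $v$.

**Step 1:** For each option $l$, vertex $v$ and transversal $T$ at $v$, put

$$p_l=(l,l^2,\dots,l^{18},0,\dots,0)\in\mathbb R^d,\qquad y_v=\frac1{m_v}\sum_{i\in O_v}p_i,\qquad t_T=\frac1{m_v}\sum_{w\in T}y_w.$$

**Step 2:** For each $i\in O_v$, compute a rational affine function $h_i$ such that, for every vertex $w$ and every $l\in O_w$,

$$h_i(p_l)\ \begin{cases}=0&\text{if }w=v,\\ =2m_vm_w-1&\text{if }i\to l,\\ =-1&\text{for all other }l\in O[v],\\ \le-35&\text{if }l\notin O[v].\end{cases} \tag{3.4}$$

Compute also a rational affine function $f_i$ with $f_i(p_i)=3/2$ and $f_i(p_l)=1/2$ for $l\in O_v\setminus\{i\}$.

**Step 3:** Let $\Lambda=\max_{i,l}\{|h_i(p_l)|,|f_i(p_l)|\}$ and $\varepsilon=1/(40n\Lambda)$. For $i\in O_v$ and each transversal $T$ at $v$, put

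$$\ell_i=h_i+\varepsilon f_i,\qquad x_{i,T}=(1+\varepsilon)p_i-\varepsilon t_T.$$

**Step 4:** Choose a rational $r>0$ with $r\|\nabla\ell_i\|\le\varepsilon/20$ for all $i$. Let $X_i$ be the union over $T$ of the closed balls of radius $r$ about $x_{i,T}$, and let $P=\operatorname{conv}\bigcup_iX_i$. Choose a rational $R\ge\max_{u\in P}\|u\|$, and put

$$g_i(u)=\ell_i(u)+\frac{\varepsilon\|u\|^2}{20R^2}.$$

**Output:** The data set $\mathcal D(G)$ of all pairs $(x_{i,T},\nabla g_i(x_{i,T}))$.

**Remark 3.1.** Step 2 uses the classical neighborliness of the moment curve [20]. Affine functions of $p_l$ are the polynomials in $l$ of degree at most $18$. Let $L_i$ be the Lagrange polynomial taking the values (3.4) on $O[v]$. Since $|O[v]|\le9$, the polynomial

$$L_i(t)-\Big(35+\max_{1\le l\le n}|L_i(l)|\Big)\prod_{l\in O[v]}(t-l)^2$$

has degree at most $18$ and gives $h_i$. Lagrange interpolation also gives $f_i$. Each vertex has at most two transversals, and $r$ and $R$ can be obtained from $\ell_1$-norms. Hence Algorithm 3.1 runs in polynomial time.

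**Remark 3.2.** An arc runs along an edge that belongs to its tail option but not to its head option. Consecutive arcs therefore run along different edges. It follows that every directed cycle of arcs has length at least the girth of $G$.

The points $y_v$ are the places where an interpolant will be forced to choose an option.

**Lemma 3.1.** *The objects constructed by Algorithm 3.1 have the following properties.*

(a) *Every $y_v$ lies in the convex hull $Q$ of the points $x_{i,T}$.*

(b) *$\langle\nabla g_i(x_{i,T}),y_v-x_{i,T}\rangle>0$ for all $i\in O_v$ and all transversals $T$ at $v$.*

(c) *On $X_i$ we have $g_i>0$, and $g_k<0$ unless $k=i$ or $k\to i$.*

(d) *For every $u\in P$ there is a vertex $c$ with $I(u)\subset O[c]$.*

*Proof.* (a) For a transversal $T$ at $v$,

$$\frac1{m_v}\sum_{i\in O_v}x_{i,T}=(1+\varepsilon)y_v-\varepsilon t_T. \tag{3.5}$$

By convexity of the distance function,
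$$\operatorname{dist}(y_v,Q)\le\frac{\varepsilon}{1+\varepsilon}\max_w\operatorname{dist}(y_w,Q).$$
This holds for every $v$, so the maximum is zero.

(b) Let $k\in O_v$, and let $w$ be a neighbor of $v$. By (3.4), $h_k(y_w)=2m_v-1$ if $vw$ belongs to the option $k$, and $h_k(y_w)=-1$ otherwise. Exactly one $w\in T$ is of the first kind, so $h_k(t_T)=1$. Hence $h_k(x_{i,T})=-\varepsilon$ for $i,k\in O_v$. For every option $k$, we also have

$$|f_k(x_{i,T})-f_k(p_i)|\le2\varepsilon\Lambda\le1/20.$$

Therefore

$$\big|\ell_k(x_{i,T})-\varepsilon(f_k(p_i)-1)\big|\le\varepsilon/20,\quad\forall i,k\in O_v. \tag{3.6}$$

Now $\ell_i(y_v)=\varepsilon(\frac12+\frac1{m_v})$, and $\|y_v\|\le R$ by (a). Thus

$$\langle\nabla g_i(x_{i,T}),y_v-x_{i,T}\rangle\ge\ell_i(y_v)-\ell_i(x_{i,T})-\frac\varepsilon5\ge\varepsilon\Big(\frac13-\frac1{20}-\frac15\Big)>0.$$

(c) Every $u\in P$ can be written as $\sum\theta_{i,T}x_{i,T}+z$, with convex weights $\theta_{i,T}$ and $\|z\|\le r$. Put $\theta_i=\sum_T\theta_{i,T}$. Since $\ell_k(x_{i,T})\le h_k(p_i)+3\varepsilon\Lambda+\varepsilon/20$, we obtain

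$$g_k(u)\le\sum_i\theta_ih_k(p_i)+3\varepsilon\Lambda+\frac{3\varepsilon}{20}<\sum_i\theta_ih_k(p_i)+\frac1n. \tag{3.7}$$

Let $i\in O_v$ and $u\in X_i$. If $k\in O_v$, then (3.6) and Step 4 give
$$|g_k(u)-\varepsilon(f_k(p_i)-1)|\le3\varepsilon/20.$$
So $g_k(u)$ is positive for $k=i$ and negative for the other $k\in O_v$. If $k\notin O_v$ and there is no arc $k\to i$, then $h_k(p_i)\le-1$. Now (3.7), with $\theta_i=1$, gives $g_k(u)<0$.

(d) Represent $u$ as above, and let $j\in O_c$ maximize $\theta_j$. Then $\theta_j\ge1/n$. If $k\notin O[c]$, then $h_k(p_j)\le-35$. An option has at most two edges, so at most two of the numbers $h_k(p_i)$ are positive, and each is at most $17$. By (3.7),

$$g_k(u)<(34-35)\theta_j+1/n\le0.$$

This completes the proof. □

By (c) and Remark 3.2, the sets $X_i$ are pairwise disjoint.

**Lemma 3.2.** *Suppose that some pseudomonotone operator $A$ on $Q$ satisfies*

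$$\langle A(x_{i,T}),y_v-x_{i,T}\rangle>0 \tag{3.8}$$

*for all $v$, all $i\in O_v$ and all transversals $T$ at $v$. Then $G$ is solvable.*

*Proof.* By (2.1), $\langle A(y_v),y_v-x_{i,T}\rangle>0$. Averaging over $i$ and using (3.5), we find

$$\sum_{w\in T}\langle A(y_v),y_w-y_v\rangle>0\quad\text{for every transversal }T\text{ at }v. \tag{3.9}$$

Call an edge $vw$ *uphill from $v$* if $\langle A(y_v),y_w-y_v\rangle>0$. If every option at $v$ contained an edge that is not uphill from $v$, these edges would give a transversal violating (3.9). So at each $v$ we can choose an option consisting of edges uphill from $v$. By (2.1), no edge is uphill from both ends. Hence this choice solves $G$. □

**Lemma 3.3.** *Let $W$ be a set of vertices. Suppose that an option is chosen at each vertex of $G$ so that no edge meeting $W$ belongs to two chosen options. Then there is a tournament $\prec$ on the options that is transitive on $O[c]$ for every $c\in W$ and satisfies $k\prec i$ whenever $k\to i$.*

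*Proof.* *Vertices.* If $s$ is chosen at $v$, order $O_v$ increasingly as $s^+,(s^+)^+,\dots,s$. For every unchosen $j$, the immediate successor of $j$ is then $j^+$.

*Edges.* Let an edge $vw$ meet $W$ and belong to $i\in O_v$ and $j\in O_w$. At least one of these options, say $j$, is unchosen. Order $O_v\cup O_w$ by inserting the ordered block $O_v$ between $j$ and $j^+$. Then $j\prec i^+$ and $i\prec j^+$, in agreement with both arcs along $vw$.

*Neighborhoods.* Let $c\in W$. For each neighbor $w$, the order on $O_c\cup O_w$ places every element of $O_w$ in a gap of the ordered set $O_c$, possibly before or after all of it. Within each gap, sort first by an arbitrary ordering of the neighbors, and then by the order of $O_w$. This gives a linear order on $O[c]$ extending the orders of all the edges at $c$.

These orders are compatible. Indeed, suppose that options at $v$ and at $w$ are compared in $O[c]$.

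- If $v=w$, they are compared by the order of $O_v$.
- If $v$ and $w$ are adjacent, then $c\in\{v,w\}$, since $G$ has no triangles. They are compared by the order of the edge $vw$.
- Otherwise no arc joins them, and $c$ is the only common neighbor of $v$ and $w$, since $G$ has no $4$-cycles.

Orient each remaining pair according to its arc if it has one, and arbitrarily otherwise. By Remark 3.2, no pair carries two opposite arcs. □

**Theorem 3.2.** *Fix $d\ge18$, and let $G$ be a selection graph.*

(a) *If $G$ is solvable, then $\mathcal D(G)$ has a $C^\infty$, Lipschitz, strictly pseudomonotone interpolant on $\mathbb R^d$ that equals $\nabla g_i$ on each $X_i$.*

(b) *If $G$ is unsolvable, then $\mathcal D(G)$ has no pseudomonotone interpolant, continuous or not, on the convex hull of its points.*

*Consequently, problem (1.3) is NP-hard for rational data in $\mathbb R^d$. It remains NP-hard for any class of pseudomonotone interpolants that contains all $C^\infty$, Lipschitz, strictly pseudomonotone operators.*

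*Proof.* (a) Apply Lemma 3.3 with $W$ equal to the whole vertex set. The resulting tournament satisfies (C1) by Lemma 3.1(d), and (C2) by Lemma 3.1(c). Theorem 3.1 provides the interpolant.

(b) An interpolant would satisfy (3.8) by Lemma 3.1(b). This contradicts Lemma 3.2.

The last assertions follow from Lemma 2.3 and Remark 3.1. □

The next theorem shows that the obstruction in (b) can escape every test of bounded size.

**Theorem 3.3.** *For all $d\ge18$ and $q\ge2$, there is a finite data set in $\mathbb R^d$ with the following properties.*

(a) *It has no pseudomonotone interpolant on the convex hull of its points.*

(b) *Any $q$ of its pairs have a $C^\infty$, Lipschitz, strictly pseudomonotone interpolant on $\mathbb R^d$.*

(c) *For any set $U$ of at most $q$ further points, the whole data set has a strictly pseudomonotone interpolant on the union of $U$ and the data points.*

*Proof.* Take $\mathcal D(G)$, where $G$ is unsolvable and has girth greater than $3q$. Then (a) is Theorem 3.2(b).

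(b) The pairs involve at most $q$ options. By Remark 3.2, the arcs among these options form no cycle, so they extend to a linear order. By Lemma 3.1(c), Theorem 3.1 applies to the corresponding $g_i$ and $X_i$.

(c) For each $u\in U\cap P$, take a vertex as in Lemma 3.1(d), and let $W$ be the set of these vertices. At most $3q$ edges meet $W$, so these edges form a forest. Root its trees. At each nonroot vertex of the forest, choose an option that does not contain the edge to the parent. Choose arbitrarily at all other vertices. Lemma 3.3 then provides a tournament $\prec$.

Adjoin a lowest index $0$ and a highest index $\infty$, with

$$g_0(u)=1+\|u\|^2,\qquad g_\infty(u)=\operatorname{dist}(u,P)^2+\sigma(\|u\|^2-2R^2).$$

For small $\sigma>0$, the function $g_\infty$ is negative on $P$ and positive on $U\setminus P$.

Each point $u$ under consideration now has an index $\tau(u)$, with $g_{\tau(u)}(u)\ge0$, that is above every other $k$ with $g_k(u)\ge0$. It is $i$ for $u=x_{i,T}$, it is $\infty$ for $u\notin P$, and it exists by transitivity for $u\in U\cap P$. Put $A(u)=\nabla g_{\tau(u)}(u)$. This operator interpolates the data.

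Suppose that $u\ne u'$ and $\langle A(u),u'-u\rangle\ge0$. Strict convexity gives $g_{\tau(u)}(u')>g_{\tau(u)}(u)\ge0$, so $\tau(u')\succeq\tau(u)$. If also $\langle A(u'),u-u'\rangle\ge0$, then $\tau(u)=\tau(u')=k$ and $g_k(u')>g_k(u)>g_k(u')$, which is impossible. Hence $A$ is strictly pseudomonotone. □

We return to quasimonotone operators. Define

$$B_G(u)=\sum_{i,T}\big(\max\{0,r^2-\|u-x_{i,T}\|^2\}\big)^2\,\nabla g_i(u).$$

This operator is $C^1$ and compactly supported, hence Lipschitz. It is piecewise polynomial, and its description is computable from $G$ in polynomial time.

**Theorem 3.4.** *Fix $d\ge18$ and $q\ge d+1$, and let $G$ be a selection graph of girth greater than $q$.*

(a) *The operator $B_G$ is $q$-cyclically quasimonotone. In particular, it is quasimonotone and properly quasimonotone, and $S_D\ne\emptyset$ for every nonempty compact convex $C$.*

(b) *If $G$ is solvable, then $B_G$ is a uniform limit on $\mathbb R^d$ of Lipschitz, strictly pseudomonotone operators.*

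(c) *If $G$ is unsolvable, then $B_G$ is not a pointwise limit on $Q$ of pseudomonotone operators.*

*Hence it is NP-hard to decide whether an operator of this form is a pointwise, or a uniform, limit of pseudomonotone operators.*

*Proof.* Since the $X_i$ are disjoint, there is a $C^1$ function $\varphi\ge0$, vanishing outside $\bigcup_iX_i$, such that $B_G=\varphi\nabla g_i$ on $X_i$.

(a) Consider a cycle as in Definition 2.1(e). The operator is nonzero at each of its points, so each point lies in some $X_i$. Let $u\in X_k$ and $u'\in X_i$ be consecutive points. Convexity gives $g_k(u')>g_k(u)>0$, so $k=i$ or $k\to i$ by Lemma 3.1(c).

The index cannot be constant along the cycle, since $g_k$ would then increase strictly all the way around. We therefore obtain a directed cycle of at most $q$ arcs, contrary to Remark 3.2. Lemma 2.2 gives the remaining statements.

(b) Let $A$ be given by Theorem 3.2(a). Then $B_G=\varphi A$. For $t>0$, the operators
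$$u\mapsto\big(\varphi(u)+te^{-\|u\|^2}\big)A(u)$$
are Lipschitz and strictly pseudomonotone. Since $A$ grows at most linearly, they converge uniformly to $B_G$ as $t\to0$.

(c) By Lemma 3.1(b), $B_G$ satisfies the finitely many strict inequalities (3.8). So does every operator that is close enough to $B_G$ at the points $x_{i,T}$. By Lemma 3.2, no such operator is pseudomonotone on $Q$.

The last assertion follows from Lemma 2.3. □

**Remark 3.3.** Take an unsolvable $G$ in Theorem 3.4. Let $C=Q$, let $\hat x\in S_D$, and put $F(x)=x-\hat x$. Then $B_G$ and $F$ satisfy all the hypotheses (A1)–(A5) of [1], although $B_G$ is not a limit of pseudomonotone operators on $C$.

The same example works in every real Hilbert space of dimension at least $18$. One composes $B_G$ with the orthogonal projection onto an $18$-dimensional subspace. The resulting operator is Lipschitz, quasimonotone and sequentially weakly continuous.

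Finally, an *excess demand function* for $m$ goods is a map $z$ from the open price simplex to $\mathbb R^m$ with $\langle p,z(p)\rangle=0$. It satisfies the *weak axiom of revealed preference* if

$$z(p)\ne z(p'),\ \langle p',z(p)\rangle\le0\ \Rightarrow\ \langle p,z(p')\rangle>0.$$

**Corollary 3.1.** *Fix $m\ge19$. It is NP-hard to decide whether finitely many rational observations $(p^s,z^s)$ lie on the graph of an excess demand function satisfying the weak axiom. The same holds if the function must be $C^\infty$.*

*Proof.* Let $d=m-1$. Choose a rational affine bijection $\Phi$ from $\mathbb R^d$ onto $\{p:\sum_jp_j=1\}$ that maps $Q$ into the open simplex. Rescaling by a multiple of $1/R$ provides one. The identity

$$\langle\Phi(x'),z(\Phi(x))\rangle=-\langle A(x),x'-x\rangle,\quad\forall x'\in\mathbb R^d,$$

matches excess demand functions bijectively with operators on the preimage of the open simplex. It also converts $\mathcal D(G)$ into rational observations.

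Under this correspondence, strict pseudomonotonicity implies the weak axiom, and the weak axiom implies pseudomonotonicity. Theorem 3.2 now gives the result. □

## 4. Examples

In this section, we show that the two previously available tests already fail for four points in $\mathbb R^3$. Let $x_1,\dots,x_4$ be affinely independent. A $4\times4$ matrix $M$ with zero diagonal determines vectors $a_s$ through $h_s(x_t)=M_{st}$, where $h_s(u)=\langle a_s,u-x_s\rangle$. Indices are taken modulo $4$.

**Example 4.1.** *Proper quasimonotonicity is not sufficient.* Take

$$M=\begin{pmatrix}0&5&-4&-5\\-1&0&4&-1\\-4&-5&0&5\\4&-1&-1&0\end{pmatrix}.$$

The only positive entry in row $s$ is in column $s+1$. So a violation of Definition 2.1(d) would have to involve all four points. This is impossible, because $\sum_sh_s\equiv-1$. The data are thus properly quasimonotone.

Let $u$ and $u'$ have barycentric coordinates $(2,2,1,1)/6$ and $(1,1,2,2)/6$. Then
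$$h_1(u)=h_2(u)=h_3(u')=h_4(u')=1/6,$$
and

$$u-\tfrac12(x_1+x_2)=u'-u,\qquad u'-\tfrac12(x_3+x_4)=u-u'.$$

By (2.1), a pseudomonotone interpolant would satisfy both $\langle A(u),u'-u\rangle>0$ and $\langle A(u'),u-u'\rangle>0$. Hence none exists.

**Example 4.2.** *Monotonicity after rescaling is not necessary.* Take

$$M=\begin{pmatrix}0&2&-6&-1\\-1&0&2&-6\\-6&-1&0&2\\2&-6&-1&0\end{pmatrix}.$$

Monotonicity of the pairs $(x_s,\lambda_sa_s)$ would require $\lambda_{s+1}\ge2\lambda_s$ for every $s$. No positive weights satisfy this.

The function $h_1+h_2+3h_3$ takes the values $-19,-1,-4,-1$ at the four points. By cyclic symmetry, no three of the $h_s$ are nonnegative at a point of the tetrahedron $P$. For small $\eta>0$, the same holds for

$$g_s(u)=h_s(u)+\eta(1+\|u-x_s\|^2).$$

Any tournament with $s\prec s+1$ for all $s$ therefore satisfies (C1). It also satisfies (C2), with $X_s=\{x_s\}$, when $\eta$ is small. Theorem 3.1 gives a $C^\infty$, Lipschitz, strictly pseudomonotone interpolant.
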